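# Single-parameter scaling and a universal Dyson singularity in amorphous chiral ensembles with Gaussian hopping profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chiral random matrices whose two sublattices are independent Poisson processes of unit density on a torus of side $L$ in dimension $d\le 3$. The hopping amplitudes are independent, with variance profile $e^{-r^2/2W^2}$. Their common law may be real or complex, provided it is centred and has all moments, a bounded density and finite Fisher information. We prove that the number of levels in $[-E,E]$, divided by $L^{d/2}$, has a limit law governed by the single parameter $\Lambda=W^2L^{(d-4)/2}\ln(1/E)$. The limit is given by a double obstacle problem driven by white noise. In infinite volume the number of such levels per unit volume is asymptotic, as $E\to0$, to $c_d\,[W^2\ln(1/E)]^{-d/(4-d)}$. The constant depends only on $d$, and $c_2=1/2\pi$.

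## I. Introduction

A chiral ensemble with independent entries has as many parameters as entries. Mondal and Shukla [1] proposed that, for Gaussian entries, its spectral fluctuations depend on these through one combination, and they tested this numerically on real and complex ensembles. Their parameter contains the level density, which had to be measured. The difficulty is greatest at the band centre, where chirality matters and the density can be singular. It is natural to ask whether one parameter governs the spectrum there, and what the singularity is.

For a chain, Dyson [2] found an integrated density of order $|\ln E|^{-2}$; see [3] for a rigorous treatment. In two dimensions, bond disorder is predicted to give the weaker Gade singularity [4,5]. The picture is less settled when the local numbers of sites on the two sublattices fluctuate. For planar lattices with vacancies, a replica calculation [6] gives the integrated law $|\ln E|^{-1/2}$. Simulations support a power of the logarithm [7], or find one only at intermediate energies [8]. For a three-dimensional Poisson gas of instantons, simulations have been fitted to a power of $E$ [9].

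Here we answer both questions for ensembles with Poisson sublattices and a Gaussian hopping profile, an amorphous version of the ensemble Ch-EE of [1]. The exponent of the logarithm is $d/(4-d)$, that is $1/3$, $1$ and $3$ for $d=1,2,3$. The prefactor and the limit law of the level count are the same in the real and complex classes, and for Gaussian and non-Gaussian entries. The hopping range is fixed and need not be large. The models of [6–9] differ from ours and are not covered. Our parameter also differs from that of [1]: it controls the level count on a logarithmic energy scale, and we do not treat individual spacings.

The mechanism is electrostatic. A region of size $\ell$ has a sublattice imbalance of order $\ell^{d/2}$. The logarithm of the local density of states responds as a Coulomb potential, of size $W^{-2}\ell^{(4-d)/2}$. States near zero appear where this potential reaches $\pm\ln(1/E)$.

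A link between chiral hopping and optimal matchings was used in [5]. The Coulomb description of random matchings is due to [10], with proofs in [11,12], and the relation between partial transport and double obstacle problems is due to [13]. We do not reduce the matrix to a matching problem. Instead we test an exact conservation law against the diagonal resolvent entries. These are monotone under insertion of sites, which lets us bound the interference terms by fluctuations of the Poisson counts.

Section II defines the ensembles and states the results. Section III derives two estimates for the spectral response, and section IV deduces the theorems. Section V concludes. Two lemmas are proved in the appendices.

## II. Chiral ensembles with random sublattices

### A. Matrix representation

Let $d\in\{1,2,3\}$. Let $\{x_a\}$ and $\{y_b\}$ be independent Poisson processes of unit intensity on $\mathbb T_L=(\mathbb R/L\mathbb Z)^d$, with $N_A$ and $N_B$ points. With $|x|$ the torus distance, put

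$$
H=\begin{pmatrix}0&C\\ C^*&0\end{pmatrix},\qquad C_{ab}=g_{ab}\sqrt{h(x_a-y_b)},\qquad h(x)=e^{-|x|^2/2W^2}. \tag{1}
$$

The $g_{ab}$ are i.i.d. and independent of the positions. They take values in $\mathbb R$ ($\beta=1$) or $\mathbb C=\mathbb R^2$ ($\beta=2$). Their law is fixed and satisfies the following assumption throughout.

**(H)** The law has mean zero and finite moments of all orders. It has a bounded density $p$ on $\mathbb R^\beta$ with finite Fisher information, i.e. $\sqrt p\in H^1(\mathbb R^\beta)$.

For Gaussian $g_{ab}$ and given positions, eq. (1) is a multi-parametric ensemble in the sense of [1].

Let $n_L(E)$ be the number of eigenvalues of $H$ in $[-E,E]$. The weight of site $i$ in the states near zero is

$$w_i=\big[E^2(H^2+E^2)^{-1}\big]_{ii}.$$

Define the measures

$$
\zeta=\sum_b\delta_{y_b}-\sum_a\delta_{x_a},\qquad \mu^B=\sum_b w_b\delta_{y_b},\qquad \mu^A=\sum_a w_a\delta_{x_a},\qquad \mu=\mu^B-\mu^A .
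$$

A subscript $L$ on a measure means that it is mapped to the unit torus $\mathbb T$ and multiplied by $L^{-d/2}$.

### B. The scaling parameter

Let $\mathcal V=(-\Delta)^{-1}$, set to zero on constants. For a signed measure $\psi$, write $|\psi|$ for its total variation and $\|\psi\|^2=\langle\psi,\mathcal V\psi\rangle$ for its Coulomb energy.

Let $\xi$ be Gaussian white noise on $\mathbb T$ with $\mathbb E\langle\xi,\chi\rangle^2=2\int\chi^2$. Put $z=\langle\xi,1\rangle$ and $F=\mathcal V\xi$. The field $F$ is continuous because $d\le3$. For $\Lambda>0$, let $\psi_\Lambda$ maximize

$$
I_\Lambda(\psi)=\langle\psi,F\rangle-\tfrac12\|\psi\|^2-\Lambda|\psi| \qquad\text{subject to }\psi(\mathbb T)=z. \tag{2}
$$

The functional is strictly concave and weakly upper semicontinuous. It is coercive, since $F$ is a smooth function plus one bounded by $\Lambda/2$. So $\psi_\Lambda$ exists and is unique. Eq. (2) is the dual form of the obstacle problem $-\Delta u=\xi-\psi$, $|u|\le\Lambda$, in which $\psi^\pm$ sit where $u=\pm\Lambda$. Put $\Phi(\Lambda)=\mathbb E|\psi_\Lambda|$.

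**Theorem 1.** *Consider the ensemble (1) under (H), with $d\le3$ and $W$ in a compact subset of $(0,\infty)$. Let $L\to\infty$ with*

$$
W^2L^{(d-4)/2}\ln(1/E)\to\Lambda\in(0,\infty). \tag{3}
$$

*Then, in law,*

$$
\big(\zeta_L,\ \mu^B_L,\ \mu^A_L,\ L^{-d/2}n_L(E)\big)\Longrightarrow\big(\xi,\ \psi_\Lambda^+,\ \psi_\Lambda^-,\ |\psi_\Lambda|\big),
$$

*where the first entry converges as a distribution and the next two weakly as measures. This holds jointly for finitely many energies, and $L^{-d/2}\,\mathbb E\,n_L(E)\to\Phi(\Lambda)$.*

**Theorem 2.** *Let $d\le3$ and $\gamma=d/(4-d)$. The limit $c_d=\lim_{\Lambda\to0}\Lambda^\gamma\Phi(\Lambda)$ exists in $(0,\infty)$, and $c_2=1/2\pi$. For the ensemble (1) under (H), with any fixed $W>0$,*

$$
\big[W^2\ln(1/E)\big]^{\gamma}\ \frac{n_L(E)}{L^d}\longrightarrow c_d\quad\text{in mean square}
$$

*whenever $E\to0$ and $L^{(d-4)/2}\ln(1/E)\to0$.*

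In particular, Theorem 2 applies when $L\to\infty$ is taken first.

## III. Spectral response

In this section we assume eq. (3) and write $\Gamma=\ln(1/E)\asymp L^{(4-d)/2}$. Implicit constants may depend on $d$, $\Lambda$, the range of $W$ and the entry law. A quantity is *negligible* if it is $O(L^{-k})$ for every $k$.

We use two standard facts about a Poisson process $\Pi$ with intensity $\lambda$, the Mecke formula and the Poincaré inequality [14]:

$$
\mathbb E\sum_{r\in\Pi}X(r,\Pi)=\int\mathbb E\,X(r,\Pi+r)\,\lambda(dr),\qquad
\operatorname{Var}Y\le\int\mathbb E\,[Y(\Pi+r)-Y(\Pi)]^2\lambda(dr).
$$

Given the $y_b$, the rows of $C$ together with their positions form a Poisson process.

Adding one site changes $n_L(E)$ and $\sum_iw_i$ by at most one. Apply the Poincaré inequality first to the rows, and then to the conditional mean as a function of $\{y_b\}$. This gives, for all $L$ and $E$,

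$$
\operatorname{Var}n_L(E)\le2L^d,\qquad\operatorname{Var}\sum_iw_i\le2L^d. \tag{4}
$$

### A. Conservation law

Let $G=(C^*C+E^2)^{-1}$, so that $w_b=E^2G_{bb}$. The numbers $\pi_{ab}=\operatorname{Re}[C_{ab}(GC^*)_{ba}]$ satisfy $\sum_b\pi_{ab}=1-w_a$ and $\sum_a\pi_{ab}=1-w_b$. For every function $\chi$ it follows that

$$
\langle\zeta-\mu,\chi\rangle=\sum_{a,b}\pi_{ab}\,[\chi(y_b)-\chi(x_a)]. \tag{5}
$$

In particular $\mu$ has total mass $N_B-N_A$.

### B. Insertion of one site

Let $r_c=g_c\sqrt{h(x-y_c)}$ be a new row at position $x$, and let $\mathbb E_r$ average over its entries. Put

$$
Q=1+rGr^*,\qquad\pi_c(r)=\frac{\operatorname{Re}[r_c(Gr^*)_c]}{Q},\qquad\varrho_b(r)=\frac{|(Gr^*)_b|^2}{G_{bb}\,Q}\in[0,1].
$$

By the rank-one update formula, the new site has weight $1/Q$ and coefficients $\pi_c(r)$ in eq. (5). Its insertion changes $w_b$ to $w_b(1-\varrho_b)$.

Define the potential $f(x)=\mathbb E_r\ln Q$. Because the profile is Gaussian,

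$$
W^2\nabla f(x)=\mathbb E_r\sum_c(y_c-x)\,\pi_c(r)\qquad\text{for a.e. }x. \tag{6}
$$

The mean current is therefore a gradient. For real entries the current itself can have Cauchy-like tails, so the bounds below rely on cancellation.

**Lemma 1.** *Let $g$ be the vector of real coordinates of finitely many independent entries satisfying (H). Let $0\le N\le M$ be real symmetric matrices and $B$ a real matrix. Put*

$$Q=1+g^TMg,\qquad T=1+\operatorname{tr}M,\qquad \varrho=\frac{g^TNg}{Q},\qquad j=\frac{g^TMBg}{Q}.$$

*The following hold with constants independent of the dimension.*

*(i) $\mathbb E(T/Q)^{1/4}\lesssim1$, and all moments of $\ln(Q/T)$ are bounded. For each unit vector $e$, $\mathbb E[\,|e\cdot g|\,Q^{-1/2}]\lesssim T^{-1/2}\ln 2T$.*

*(ii) $|\mathbb Ej|\lesssim\|B\|_{\rm op}$. For each fixed $\theta\in(0,\frac12)$, $|\mathbb E\varrho j|\lesssim\|B\|_{\rm op}(\mathbb E\varrho)^\theta$.*

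The proof is in appendix A.

### C. Regularity of the potential

Put

$$
T(x)=1+\sum_bh(x-y_b)G_{bb},\qquad v(x)=\max\Big\{0,\ \max_b\ln\big(h(x-y_b)G_{bb}\big)\Big\}\in[0,2\Gamma].
$$

Lemma 1(i) gives $|f-v|\lesssim\ln(2+N_B)$. Let $P_s=(1-s^2\Delta)^{-1}$, which is convolution with a probability density.

**Lemma 2.** *The following hold outside an event of negligible probability.*

*(i) Every axis-parallel cube of side $\ell\in[1,L]$ contains $\ell^d$ sites of each type, up to an error of at most $\ell^{d/2}\ln^2L$.*

*(ii) $v\le P_sv+O(\Gamma^{15/16})$ everywhere, for all $s\le\Gamma^{17/32}$.*

The proof is in appendix B. From now on $s=\Gamma^{17/32}$, so that $\sqrt\Gamma\ll s\ll L$.

Call a column $c$ *active* at $x$ if $h(x-y_c)G_{cc}\ge e^{-\sqrt\Gamma}\,T(x)$. Let $D(x)$ be the largest distance from $x$ to an active column, or zero if there is none. Always $D\lesssim\sqrt\Gamma$. Let $v'$ be the analogue of $v$ with the sublattices exchanged, and let $\bar v,\bar v',\bar f$ denote spatial averages.

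**Lemma 3.** *Outside an event of negligible probability, every cube $\square$ of side $\ell\in[s,L]$ satisfies*

$$
\int_\square D^2\lesssim\ell^d\,\Gamma^{63/64}, \tag{7}
$$

*and*

$$
\bar v+\bar v'\le2\Gamma+O(\Gamma^{127/128}). \tag{8}
$$

*Proof.* If $c$ is active at $x$, then $|x-y_c|^2/2W^2\le v(y_c)-v(x)+\sqrt\Gamma$. Take $\sigma=\Gamma^{33/64}$. Lemma 2(ii) and the bound $|\nabla P_\sigma v|\lesssim\Gamma/\sigma$ give $v(y_c)\le P_\sigma v(x)+O(\Gamma^{63/64})$. Hence

$$
\frac{D^2}{2W^2}\le P_\sigma v-v+O(\Gamma^{63/64})=\sigma^2\Delta P_\sigma v+O(\Gamma^{63/64}).
$$

By Lemma 2(ii) this also holds where no column is active. Integrate against a smooth cutoff on scale $\ell$ and move $\Delta$ onto the cutoff. That term contributes $O(\ell^{d-2}\sigma^2\Gamma)$, and eq. (7) follows.

Next, $w_a=1/Q$, where $Q$ is computed with row $a$ removed. Removing a row increases $G$. By Lemma 1(i), Markov's inequality and the Mecke formula, outside a negligible event

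$$h(x_a-y_b)\,G_{bb}\,w_a\le e^{\sqrt\Gamma}\quad\text{for all }a,b.$$

Suppose $v(x)$ and $v'(x)$ are both positive, attained at $b$ and $a$. Then $b$ is active at $x$, and $|x-x_a|\lesssim\sqrt\Gamma$. The last display and the triangle inequality give

$$
v(x)+v'(x)\le2\Gamma+\sqrt\Gamma+\frac{|x-x_a|\,|x-y_b|}{W^2}\le2\Gamma+O\big(\sqrt\Gamma\,(1+D(x))\big).
$$

The final bound is trivial if $v(x)$ or $v'(x)$ vanishes. Averaging over $x$ and using eq. (7) gives eq. (8). ∎

### D. Two Ward estimates

On the unit torus, define $\mathcal V_L=\mathcal V P_{s/L}^2$ and

$$
u_L(x)=W^2L^{(d-4)/2}\big(v(Lx)-\Gamma\big),\qquad M_L=L^{-d/2}\sum_iw_i,\qquad z_L=\zeta_L(\mathbb T).
$$

Note that $|u_L|\le\Lambda+o(1)$.

**Proposition 4.** *(a) Let $\chi$ be smooth on $\mathbb T$, and let $Y$ be a fixed bounded Lipschitz function of finitely many Fourier coefficients of $\zeta_L$. Then*

$$
\mathbb E\big[Y\big(\langle\zeta_L-\mu_L,\chi\rangle+\langle u_L,\Delta\chi\rangle\big)\big]\to0. \tag{9}
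$$

*(b) We have*

$$
\mathbb E\langle\mu_L,\mathcal V_L(\zeta_L-\mu_L)\rangle\ge(\Lambda-o(1))\,\mathbb EM_L-\mathbb E\Big[z_L\int u_L\Big]. \tag{10}
$$

*Proof.* **One row.** For $\chi\in C^2(\mathbb T_L)$ put

$$j_\chi(r)=\sum_c\pi_c(r)[\chi(y_c)-\chi(x)],\qquad \chi_k(x)=\sup_{|x'-x|\le D(x)}|\nabla^k\chi(x')|,\qquad q_b(x)=\mathbb E_r\varrho_b .$$

For an inactive column, Cauchy–Schwarz gives $|\pi_c|\le|g_c|\,e^{-\sqrt\Gamma/2}\sqrt{T(x)/Q}$. By Lemma 1(i), such columns contribute negligibly to every expectation below.

For the active columns apply Lemma 1(ii), with $g^TMg=rGr^*$ and $B$ diagonal. Together with eq. (6) and Taylor's formula, this gives

$$
\begin{gathered}
\mathbb E_rj_\chi=W^2\nabla\chi\cdot\nabla f+O(D^2\chi_2),\qquad|\mathbb E_rj_\chi|\lesssim D\chi_1,\\
|\mathbb E_r\varrho_bj_\chi|\lesssim D\chi_1\,q_b^\theta .
\end{gathered}\tag{11}
$$

After the average $\mathbb E_r$, all quantities are polynomially bounded in $L,N_A,N_B$. The exceptional events of Lemmas 2 and 3 therefore also contribute negligibly.

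**Part (a).** Apply eq. (5) to $\chi(\cdot/L)$, multiply by $Y$, and use the Mecke formula. Inserting a row changes $Y$ by $O(L^{-d/2})$, independently of the row's entries. By eqs. (7) and (11),

$$
\mathbb E\Big[Y\Big(\langle\zeta-\mu,\chi(\cdot/L)\rangle+W^2\!\int f\,\Delta[\chi(\cdot/L)]\Big)\Big]=O\big(L^{d-2}\Gamma^{63/64}+L^{d/2-1}\sqrt\Gamma\big).
$$

The right side is $o(L^{d/2})$. Replacing $f$ by $v$ costs $O(L^{d-2}\ln L)$, and eq. (9) follows.

**Part (b).** Let $V_s$ be the kernel of $(-\Delta)^{-1}P_s^2$ on $\mathbb T_L$. It obeys the usual bounds

$$|\nabla^kV_s(x)|\lesssim(s+|x|)^{2-d-k},\qquad k=1,2.$$

Write $\widetilde{\mathbb E}X=\mathbb E\sum_bw_bX_b$ and $m=\widetilde{\mathbb E}1$. For large $L$ we have $m\ge\mathbb E(N_B-N_A)^+\ge1$.

Apply eq. (5) to $\chi=V_s(\cdot-y_b)$. The Mecke formula gives

$$
\widetilde{\mathbb E}\,\big[V_s*(\zeta-\mu)(y_b)\big]=\widetilde{\mathbb E}\int\mathbb E_r\big[(1-\varrho_b)j_\chi\big]\,dx. \tag{12}
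$$

By eq. (11), the main term on the right is $W^2\,\widetilde{\mathbb E}[P_s^2f(y_b)-\bar f\,]$. Let $\square_\ell$ be the cube of side $\ell$ centred at $y_b$. The error is at most a constant times

$$
\sum_{\ell}\widetilde{\mathbb E}\int_{\square_\ell}\big(\ell^{-d}D^2+\ell^{1-d}D\,q_b^\theta\big)dx, \tag{13}
$$

where $\ell$ runs over the values $2^{-k}L\ge s$.

We now use the monotonicity of $w_b$. A second application of the Mecke formula, followed by Lemma 2(i), gives

$$
\widetilde{\mathbb E}\int_{\square_\ell}q_b\,dx=\widetilde{\mathbb E}\big[\ell^d-\#\{a:x_a\in\square_\ell\}\big]\lesssim m\,\ell^{d/2}\ln^2L .
$$

Since $q_b\ge0$, Hölder's inequality and eq. (7) bound the sum (13) by a constant times

$$
m\,\big(\Gamma^{63/64}+\Gamma^{63/128}L^{1-d\theta/2}\big)\ln L .
$$

We have $L^{1-d/4}\asymp\sqrt\Gamma$. So for $\theta$ close enough to $\frac12$, the error is $o(m\Gamma)$.

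Applying Lemma 2(ii) twice gives

$$P_s^2f(y_b)\ge v(y_b)-o(\Gamma)\ge2\Gamma+\ln w_b-o(\Gamma).$$

Splitting the sum at $w_b=L^{-2d}$ shows that $\widetilde{\mathbb E}\,|\ln w_b|\lesssim m\ln L$. Eq. (12) therefore becomes

$$
\mathbb E\langle\mu^B,V_s*(\zeta-\mu)\rangle\ge W^2\,\mathbb E\big[|\mu^B|\,(2\Gamma-\bar v)\big]-o(m\Gamma).
$$

Transposing $C$ exchanges the sublattices, preserves the law, and reverses the sign of $\zeta-\mu$. The transposed inequality and eq. (8) give

$$
-\mathbb E\langle\mu^A,V_s*(\zeta-\mu)\rangle\ge W^2\,\mathbb E\big[|\mu^A|\,\bar v\big]-o(m\Gamma).
$$

Add these two inequalities and use

$$|\mu^B|(2\Gamma-\bar v)+|\mu^A|\bar v=\Gamma\sum_iw_i-(N_B-N_A)(\bar v-\Gamma).$$

Division by $L^2$ gives eq. (10). ∎

## IV. Proof of the single-parameter formulation

### A. Finite samples: proof of Theorem 1

**The charge field.** The central limit theorem gives $\zeta_L\Rightarrow\xi$. Let $F_L=\mathcal V_L\zeta_L$. An increment $F_L(x)-F_L(y)$ is a compensated Poisson integral whose kernel $k$ satisfies

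$$\|k\|_2+L^{-d/2}\|k\|_\infty\lesssim|x-y|^{1/2}.$$

By Bernstein's inequality, each $L^p$ norm of the increment is $O(|x-y|^{1/2})$. Kolmogorov's criterion then bounds all moments of $\|F_L\|_{C^{1/4}}$. Hence $(\zeta_L,F_L)\Rightarrow(\xi,F)$, with $F_L$ converging in the uniform topology.

**Tightness.** Write $\|\psi\|_L^2=\langle\psi,\mathcal V_L\psi\rangle$. Eq. (10) implies

$$
(\Lambda-o(1))\,\mathbb EM_L+\mathbb E\|\mu_L\|_L^2\le\mathbb E\langle\mu_L,F_L\rangle+O(1).
$$

For $t>0$, separating $e^{t\Delta}F_L$ from $F_L$ gives

$$
\langle\mu_L,F_L\rangle\le O(t^{1/8})\,M_L\|F_L\|_{C^{1/4}}+\tfrac12\|\mu_L\|_L^2+\tfrac12\|e^{t\Delta}\zeta_L\|^2 .
$$

For fixed $t$ the last term has bounded mean. By eq. (4), $(\mathbb EM_L^2)^{1/2}\le\mathbb EM_L+\sqrt2$. Choosing $t$ small, we obtain

$$
\mathbb EM_L^2+\mathbb E\|\mu_L\|_L^2=O(1). \tag{14}
$$

**Identification of the limit.** Pass to a subsequence along which

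$$(\zeta_L,F_L,\mu_L^B,\mu_L^A,u_L)\Rightarrow(\xi,F,\nu^B,\nu^A,u),$$

using the weak-$*$ topology for $u_L$. Put $\nu=\nu^B-\nu^A$ and $M=|\nu^B|+|\nu^A|$. Then $\nu(\mathbb T)=z$. By eq. (14) and Fatou's lemma applied to Fourier coefficients,

$$\mathbb E\|\nu\|^2\le\liminf\mathbb E\|\mu_L\|_L^2<\infty.$$

Let $\nu_*=\mathbb E[\nu\,|\,\xi]$, $u_*=\mathbb E[u\,|\,\xi]$ and $c=\int u_*$. Eq. (9) says that $-\Delta u_*=\xi-\nu_*$. Thus

$$u_*=F-\mathcal V\nu_*+c,\qquad|u_*|\le\Lambda\ \text{ a.e.}$$

Pair this with a mollified measure $\psi$ of mass $z$ and finite energy, and remove the mollifier. We get $\langle\psi,F\rangle\le\Lambda|\psi|+\langle\psi,\mathcal V\nu_*\rangle-cz$, or equivalently

$$
I_\Lambda(\psi)\le\tfrac12\|\nu_*\|^2-cz-\tfrac12\|\psi-\nu_*\|^2. \tag{15}
$$

The moment bounds above let us pass to the limit in eq. (10). The result is $\mathbb E[\langle\nu,F\rangle-\|\nu\|^2]\ge\mathbb E[\Lambda M-cz]$, that is,

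$$
\mathbb E\,I_\Lambda(\nu)\ge\mathbb E\big[\tfrac12\|\nu\|^2-cz\big]+\Lambda\,\mathbb E\big[M-|\nu|\big]. \tag{16}
$$

Compare this with eq. (15) at $\psi=\nu$. Since $\mathbb E\|\nu\|^2\ge\mathbb E\|\nu_*\|^2$ and $M\ge|\nu|$, almost surely

$$\nu=\nu_*,\qquad M=|\nu|,\qquad I_\Lambda(\nu)=\tfrac12\|\nu_*\|^2-cz .$$

By eq. (15), $\nu$ is the maximizer $\psi_\Lambda$. The equality $M=|\nu|$ forces $\nu^B=\psi_\Lambda^+$ and $\nu^A=\psi_\Lambda^-$. The limit is a function of $\xi$ alone, so the whole sequence converges, jointly for any finite set of energies.

**The level count.** Let $S(E)=\operatorname{tr}E^2(H^2+E^2)^{-1}$. The spectral theorem gives

$$
S(E\Gamma^{-2})-\Gamma^{-4}(N_A+N_B)\le n_L(E)\le(1+\Gamma^{-4})\,S(E\Gamma^2). \tag{17}
$$

Both energies $E\Gamma^{\pm2}$ satisfy eq. (3) with the same $\Lambda$, and $\Gamma^{-4}L^d=o(L^{d/2})$. So $L^{-d/2}n_L(E)\Rightarrow|\psi_\Lambda|$. The means converge by eq. (14). ∎

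### B. Comparison of different sizes

Put $\mathcal N_L(W,E)=L^{-d}\,\mathbb ES(E)$. In the rest of this section eq. (3) is not assumed. The next lemma conjugates $C$ by a weight, as in the Combes–Thomas method [15]. For a Gaussian profile, a Gaussian weight amounts to dilating one sublattice.

**Lemma 5.** *There is an absolute constant $K_0$ with the following property. Let $E\le\frac12$ and $1\le R\le\min(L,L',1/E)$. Suppose $K_0W^2\Gamma/R^2\le\lambda\le\frac12$, and put $W'=W/\sqrt{1-\lambda}$. Then*

$$
\mathcal N_L(W,E)\le\mathcal N_{L'}(W',E)+2d\lambda+O(E),
$$

*uniformly for $W$ in compact subsets of $(0,\infty)$.*

*Proof.* Add a B site at the origin. By the Mecke formula and symmetry, $\mathcal N_L=2\,\mathbb Ew_0$. Moreover

$$
w_0=\max\{|\phi_0|^2:\ E^{-2}\|C\phi\|_2^2+\|\phi\|_2^2\le1\}.
$$

Let $\phi$ be a maximizer.

Construct a primed system on $\mathbb T_{L'}$ with range $W'$ and A-intensity $(1-\lambda)^d$, coupled to the original as follows. It has the same B sites in $|y|\le R/8$. Its A sites in $|x'|\le R/4$ are the points $x_a'=x_a/(1-\lambda)$. Corresponding pairs have the same $g_{ab}$. For such pairs, completing the square gives

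$$
h_{W'}(x'-y)\,e^{-\lambda|y|^2/2W^2}=e^{-\lambda(1-\lambda)|x'|^2/2W^2}\,h_W(x-y). \tag{18}
$$

Put $\phi'_b=\phi_b\,e^{-\lambda|y_b|^2/4W^2}$ for $|y_b|\le R/8$, and $\phi'_b=0$ otherwise. By eq. (18),

$$C'\phi'=\Omega\,C\phi+\mathcal E\phi .$$

Here $\Omega$ restricts to the rows with $|x'_a|\le R/16$ and multiplies them by factors at most one.

Each nonzero entry of $\mathcal E$ involves a site within distance $R$ of the origin. It either joins sites at distance at least $R/16$, or its variance carries the first factor on the right of eq. (18) with $|x'|>R/16$. Hence, with an absolute $c>0$ and $K_0$ large,

$$\mathbb E\|\mathcal E\|_{\rm HS}^2\lesssim R^de^{-c\lambda R^2/W^2}\le E^4 .$$

Using $\phi'$ as a trial vector gives $w_0\le(1+\|\mathcal E\|_{\rm HS}/E)^2\,w_0'$. Therefore $\mathbb Ew_0\le\mathbb Ew_0'+O(E)$.

Finally, restore the A-intensity to one. This adds at most $d\lambda L'^d$ rows on average, and each lowers $\sum_bw'_b$ by at most one. ∎

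### C. Large samples: proof of Theorem 2

Fix $\Lambda>0$ and define $R$ by $W^2\Gamma=\Lambda R^{(4-d)/2}$. Under the hypotheses of the theorem, $R\le L$ eventually. Take $\lambda=K_0\Lambda R^{-d/2}$.

Apply Lemma 5 in both directions between the sizes $L$ and $R$, with ranges $W(1-\lambda)^{\mp1/2}$ on $\mathbb T_R$. Theorem 1 applies on $\mathbb T_R$, and $R^{d/2}=(W^2\Gamma/\Lambda)^\gamma$. We obtain

$$
\limsup\big|(W^2\Gamma)^\gamma\mathcal N_L(W,E)-\Lambda^\gamma\Phi(\Lambda)\big|\le2dK_0\Lambda^{1+\gamma}.
$$

Since $\Lambda$ is arbitrary, $(W^2\Gamma)^\gamma\mathcal N_L$ converges to a finite limit $c_d$, and

$$
|c_d-\Lambda^\gamma\Phi(\Lambda)|\le2dK_0\Lambda^{1+\gamma}\qquad\text{for all }\Lambda>0. \tag{19}
$$

Because $\Phi(\Lambda)\ge\mathbb E|z|>0$, taking $\Lambda$ small shows that $c_d>0$. Eq. (17) transfers the limit to $\mathbb E\,n_L(E)$, since $\gamma<4$. By eq. (4), the variance of $\Gamma^\gamma L^{-d}n_L(E)$ is at most $2\Gamma^{2\gamma}L^{-d}$, which tends to zero.

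**The constant in two dimensions.** Let $d=2$ and $J(\Lambda)=\max I_\Lambda$. This function is convex, with subgradient $-|\psi_\Lambda|$. By eq. (19), as $\Lambda\to0$,

$$
\mathbb E\,[J(\Lambda)-J(1)]=\int_\Lambda^1\Phi=c_2\ln(1/\Lambda)+O(1). \tag{20}
$$

Let $K=1/\Lambda$, and let $\xi_K$ consist of the Fourier modes $|k|\le K$ of $\xi$. Testing eq. (2) with $\xi_K$ gives a lower bound on $J$, and completing the square gives an upper bound:

$$
-\Lambda|\xi_K|\le J(\Lambda)-\tfrac12\|\xi_K\|^2\le|\psi_\Lambda|\,\|F-\mathcal V\xi_K\|_\infty .
$$

Here $\mathbb E|\xi_K|\lesssim K$. Eqs. (4) and (19) give $\mathbb E|\psi_\Lambda|^2\lesssim K^2$. The Gaussian field $F-\mathcal V\xi_K$ has variance $O(K^{-2})$ and increments of variance $O(|x-y|)$. Dudley's bound therefore gives $\mathbb E\|F-\mathcal V\xi_K\|_\infty^2\lesssim K^{-2}\ln K$. Consequently

$$
\mathbb EJ(\Lambda)=\sum_{0<|k|\le K}\frac1{4\pi^2|k|^2}+O(\sqrt{\ln K})=\frac{\ln K}{2\pi}+O(\sqrt{\ln K}).
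$$

Comparison with eq. (20) yields $c_2=1/2\pi$. ∎

## V. Conclusion

For the ensembles (1) under (H), the level count at the band centre is governed by the single parameter $\Lambda$. To leading order, the number of states near zero and the location of their weight are fixed by the large-scale sublattice imbalance. The symmetry class and the entry law drop out. In large samples this gives Dyson singularities in two and three dimensions:

$$
\frac{n_L(E)}{L^2}\sim\frac1{2\pi W^2\ln(1/E)},\qquad\frac{n_L(E)}{L^3}\sim\frac{c_3}{W^6\ln^3(1/E)} .
$$

These statements concern the integrated density; we have not shown that they can be differentiated. The Gaussian profile is used essentially in eqs. (6) and (18). Exponential profiles and nearest-neighbour lattices with vacancies would need a replacement for those identities. The spacing statistics inside the singularity also remain to be found.

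## Appendix A: Response to one random row

We prove Lemma 1. Assumption (H) has three consequences, uniform in the dimension.

* For any matrix $A$ and fixed $q\ge1$, the $L^q$ norm of $|Ag|$ is comparable to $\|A\|_{\rm HS}$. This follows from the Marcinkiewicz–Zygmund and Hölder inequalities.
* For each unit vector $e$ there is a score $\sigma_e$, with $\mathbb E\sigma_e^2\lesssim1$, such that $\mathbb E\,\partial_eX=-\mathbb E\,X\sigma_e$.
* Marginals on lines and planes have bounded Fisher information. By Sobolev embedding, their densities are bounded in every $L^q$ with $q<\infty$.

Use an eigenbasis of $M$, with eigenvalues $m_1\ge m_2\ge\cdots$ and coordinates $g_i$.

**Part (i).** The ratio $Q/T$ is a convex combination of $1$ and the $g_i^2$. Jensen's inequality gives $\mathbb E(T/Q)^{1/4}\lesssim1$. Together with $\mathbb EQ\lesssim T$, this bounds all moments of $\ln(Q/T)$.

The last claim is trivial for $T\le2$. Otherwise put $a=\sqrt{T-1}$. Then $Q$ is a convex combination of the numbers $1+a^2g_i^2$, and

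$$(1+a^2g_i^2)^{-1/2}=a^{-1}\partial_i\operatorname{arsinh}(ag_i).$$

Jensen's inequality and one integration by parts give the claim.

**Part (ii).** Normalize $\|B\|_{\rm op}=1$ and let $T'=T-m_1$. Since

$$Q\ge1+\sum_{i\ge2}m_i\,\frac{g_{i-1}^2+g_i^2}{2},$$

Jensen's inequality and the bound on planar marginals give $\mathbb E(T'/Q)^q\lesssim1$ for each $q<1$.

Write $j=j_1+j'$, where $j_1=m_1g_1X/Q$ and $X=(Bg)_1$. By Cauchy–Schwarz,

$$|j'|^2\le Q^{-1}\sum_{i\ge2}m_i(Bg)_i^2 .$$

So $j'$ is bounded in $L^q$ for each $q<2$. As $0\le\varrho\le1$, Hölder's inequality gives both claims for $j'$. If $m_1\le T'$, the same argument covers $j_1$.

Suppose instead that $m_1>T/2$. Then $\mathbb Ej_1=\frac12\mathbb E[X\,\partial_1\ln(Q/T)]=O(1)$, by integration by parts and part (i). Likewise,

$$
2\,\mathbb E\varrho j_1=-\mathbb E\big[X\,g^TNg\;\partial_1Q^{-1}\big]=\mathbb E\big[\varrho\,(\partial_1X+X\sigma_1)\big]+2\,\mathbb E\big[X(Ng)_1/Q\big].
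$$

The first term on the right is $O((\mathbb E\varrho)^\theta)$ by Hölder's inequality.

For the second, put $Q'=Q-m_1g_1^2$. Since $0\le N\le M$, we have $|(Ng)_1-N_{11}g_1|\le\sqrt{N_{11}Q'}$. Also

$$\frac{\sqrt{Q'}}{Q}=m_1^{-1/2}\,\partial_1\arctan\big(g_1\sqrt{m_1/Q'}\big).$$

One more integration by parts gives

$$
\big|\mathbb E[X(Ng)_1/Q]\big|\le\frac{N_{11}}{m_1}|\mathbb Ej_1|+\sqrt{N_{11}}\;\mathbb E\Big[|X|\frac{\sqrt{Q'}}Q\Big]\lesssim\sqrt{N_{11}/m_1}.
$$

Finally, $N_{11}\lesssim(\mathbb E\sqrt{g^TNg})^2\le\mathbb E\varrho\;\mathbb EQ\lesssim m_1\mathbb E\varrho$. ∎

## Appendix B: A mean-value inequality for approximate zero modes

We prove Lemma 2. Part (i) follows from Bernstein's inequality and a union bound over a polynomially fine grid of cubes. By (H), we may also assume $|g_{ab}|\le L$ for all $a,b$.

Part (ii) combines a net argument, of the kind used for rectangular matrices [16], with the Aleksandrov–Bakelman–Pucci contact method [17]. Vectors are real if $\beta=1$ and complex if $\beta=2$. Put

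$$\delta=\Gamma^{-1/8},\qquad\epsilon=e^{-\Gamma^{1/4}},\qquad m_\phi(x)=\max_b\sqrt{h(x-y_b)}\,|\phi_b| .$$

**Cancellation on many rows requires many columns.** We claim that the following holds outside a negligible event. If $\phi\ne0$ and $|(C\phi)_a|\le\epsilon\,m_\phi(x_a)$ for all $a$ in a set $U$, then

$$
\#U<(1+\delta)\,\#\operatorname{supp}\phi. \tag{21}
$$

Condition on the positions, with $N_A,N_B\le2L^d$. Normalize $\max|\phi_b|=1$, so that $m_\phi\ge m_0:=e^{-dL^2/W^2}$ everywhere.

Round each nonzero $\phi_b$ to a fixed net, with error at most $\epsilon L^{-d-2}\max(|\phi_b|,m_0)$. A net of $L^{O(1)}\epsilon^{-\beta}$ points suffices. The rounded vector $\phi'$ is nonzero and satisfies $|(C\phi')_a|\le4\epsilon\,m_{\phi'}(x_a)$ on $U$.

For fixed $\phi'$ and $U$ with $\#U=k$, this event has probability at most $(O(\epsilon^\beta))^k$. Indeed, the rows are independent, and in each row the entry with the largest coefficient has a bounded density.

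If eq. (21) fails, then $k-\#\operatorname{supp}\phi\ge k\delta/2$. A union bound over $U$, the support and the net gives

$$\sum_{k\ge1}\big(L^{O(1)}\epsilon^{\beta\delta/2}\big)^k,$$

which is negligible.

**Reduction to one vector.** We have $G_{bb}=\max|\phi_b|^2$ over vectors with $\|C\phi\|_2^2+E^2\|\phi\|_2^2\le1$. Hence $v=\sup_\phi v_\phi$ over these vectors, where $v_\phi=\max(0,\ln m_\phi^2)$. As $P_s$ is positive, it suffices to prove part (ii) for each $v_\phi$.

Fix such a $\phi$ and put $\tilde v=P_sv_\phi\in C^2$. Both $v_\phi$ and $\tilde v$ take values in $[0,2\Gamma]$ and have Lipschitz constant $O(\sqrt\Gamma)$. On the set $U_t=\{v_\phi-\tilde v>t\}$,

$$
v_\phi>t,\qquad\Delta\tilde v=\frac{\tilde v-v_\phi}{s^2}<-\frac t{s^2}. \tag{22}
$$

Tile the torus by equal cubes whose side lies between $\Gamma^{1/4}\ln^4L$ and twice that. By part (i), each contains $(1\pm\delta)$ times its volume of sites of each type. Let $\kappa$ be a large constant times $\Gamma^{3/4}\ln^4L$. Then $v_\phi$ and $\tilde v$ vary by at most $\kappa$ on a cube.

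**Counting columns.** Let $t\ge\Gamma^{7/8}$ and suppose $U_t$ is nonempty. Let $U$ be the set of rows in cubes that meet $U_t$. Then $\#U\ge(1-\delta)\operatorname{vol}U_t$, and $v_\phi-\tilde v>t-2\kappa$ at these rows.

Let $S$ be the set of columns $b$ such that, for some $a\in U$,

$$
\ln|\phi_b|^2-\frac{|x_a-y_b|^2}{2W^2}\ge v_\phi(x_a)-\kappa. \tag{23}
$$

For $a\in U$, the restriction $\phi_S$ satisfies $m_{\phi_S}(x_a)=m_\phi(x_a)\ge e^{t/4}$, and

$$|(C\phi_S)_a|\le1+2L^{d+1}e^{-\kappa/2}m_\phi(x_a)\le\epsilon\,m_{\phi_S}(x_a).$$

So eq. (21) applies to $\phi_S$. If $Z$ is the union of the cubes containing a site of $S$, then

$$
\operatorname{vol}Z\ge(1-3\delta)\operatorname{vol}U_t. \tag{24}
$$

**Contact points.** For $y\in Z$, let $x$ minimize $\tilde v(x)+|x-y|^2/2W^2$. Then $|x-y|\lesssim\sqrt\Gamma\ll L$, and

$$y=x+W^2\nabla\tilde v(x),\qquad 1+W^2\nabla^2\tilde v(x)\ge0 .$$

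Take $b\in S$ in the cube of $y$, and $a$ as in eq. (23). Then $|x_a-y_b|\lesssim\sqrt\Gamma$. Exchanging $y$ and $y_b$ changes each quadratic term below by at most $\kappa$. By minimality of $x$,

$$
\begin{aligned}
v_\phi(x)-\tilde v(x)&\ge\ln|\phi_b|^2-\frac{|x-y|^2}{2W^2}-\tilde v(x)-\kappa\\
&\ge\ln|\phi_b|^2-\frac{|x_a-y|^2}{2W^2}-\tilde v(x_a)-\kappa\\
&\ge v_\phi(x_a)-\tilde v(x_a)-3\kappa\ >\ t-5\kappa .
\end{aligned}
$$

Thus $Z$ lies in the image, under $x\mapsto x+W^2\nabla\tilde v(x)$, of the part of $U_{t-5\kappa}$ where the Jacobian matrix is nonnegative. The area formula, the arithmetic–geometric mean inequality and eq. (22) give

$$
\operatorname{vol}Z\le\Big(1-\frac{W^2(t-5\kappa)}{d\,s^2}\Big)_+^d\operatorname{vol}U_{t-5\kappa}.
$$

**Iteration.** Since $\delta s^2\le\Gamma^{15/16}$, there is $t_0\asymp\Gamma^{15/16}$ such that the factor on the right is at most $1-4\delta$ for $t\ge t_0$. With eq. (24), this gives

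$$\operatorname{vol}U_t\le(1-\delta)\operatorname{vol}U_{t-5\kappa}\qquad(t\ge t_0).$$

After $O(\delta^{-1}\ln L)$ steps the volume is less than one. These steps raise the level by $O(\Gamma^{7/8}\ln^5L)=o(t_0)$, so $\operatorname{vol}U_{2t_0}<1$. A point of $U_{2t_0+2\kappa}$ would put a whole cube inside $U_{2t_0}$. Hence no such point exists, and $v_\phi\le P_sv_\phi+3t_0$. ∎

## References

[1] T. Mondal and P. Shukla, *Spectral statistics of multi-parametric Gaussian ensembles with chiral symmetry*, arXiv:2004.12125.

[2] F. J. Dyson, Phys. Rev. **92**, 1331 (1953).

[3] M. Kotowski and B. Virág, Commun. Math. Phys. **352**, 905 (2017).

[4] R. Gade and F. Wegner, Nucl. Phys. B **360**, 213 (1991); R. Gade, Nucl. Phys. B **398**, 499 (1993).

[5] O. Motrunich, K. Damle and D. A. Huse, Phys. Rev. B **65**, 064206 (2002).

[6] P. M. Ostrovsky, I. V. Protopopov, E. J. König, I. V. Gornyi, A. D. Mirlin and M. A. Skvortsov, Phys. Rev. Lett. **113**, 186803 (2014).

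[7] V. Häfner et al., Phys. Rev. Lett. **113**, 186802 (2014).

[8] S. Sanyal, K. Damle and O. I. Motrunich, *Vacancy-induced low-energy states in undoped graphene*, arXiv:1602.09085.

[9] T. G. Kovács, *Fate of chiral symmetries in the quark-gluon plasma from an instanton-based random matrix model of QCD*, arXiv:2311.04208.

[10] S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro, Phys. Rev. E **90**, 012118 (2014).

[11] L. Ambrosio, F. Stra and D. Trevisan, Probab. Theory Relat. Fields **173**, 433 (2019).

[12] M. Goldman and M. Huesmann, *A fluctuation result for the displacement in the optimal matching problem*, arXiv:2105.02915.

[13] L. A. Caffarelli and R. J. McCann, Ann. Math. **171**, 673 (2010).

[14] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017).

[15] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[16] A. E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann, Adv. Math. **195**, 491 (2005).

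[17] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations* (American Mathematical Society, 1995).
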